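\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\bR{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{Proximal iterative hard thresholding with extrapolation weights tending to one:\\ finite length, acceleration and sharp conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the safeguarded extrapolated hard thresholding method of Zhang and Zhang for minimizing a smooth convex function plus the $\ell_0$-norm over a box. Its iterates were known to converge for a constant extrapolation weight below one. We prove that they have finite length and converge to a local minimizer for a class of adaptive weights that reaches Nesterov's weights $k/(k+\alpha)$ for every $\alpha>3$, however often the safeguard resets the momentum. An explicit rule in this class has objective error $o((1+R_k)/k^2)$, where $R_k$ counts the resets. No Kurdyka--{\L}ojasiewicz property is assumed. For weights fixed in advance we give a necessary and sufficient condition for convergence. It shows that adaptation is needed: with the fixed weights $k/(k+\alpha)$ the method can fail to converge in $\bR^3$, for every $\alpha>0$.
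\end{abstract}

\section{Introduction}

Many recovery problems in signal processing, imaging and learning are ill-posed, and sparsity is the usual prior for stabilizing them. Penalizing the number $\|x\|_0$ of nonzero entries leads to the model
\begin{equation}\label{model}
\min_{x\in X}\ \lambda\|x\|_0+f(x),
\end{equation}
where $f$ is a smooth convex fidelity term, $X$ is a box and $\lambda>0$. Global minimization is NP hard, so one looks for inexpensive methods that converge to a local minimizer. The basic one is proximal iterative hard thresholding (PIHT), which alternates a gradient step with a thresholding step \cite{BD08,Lu14}.

For convex problems, such methods are accelerated by taking the gradient step at the point $x^k+\omega_k(x^k-x^{k-1})$. Weights of Nesterov type, $\omega_k\approx1-\alpha/k$, give an $O(k^{-2})$ objective error for $\alpha=3$ \cite{BT09}. For $\alpha>3$ they give convergent iterates and an $o(k^{-2})$ error \cite{CD15,AP16}, and \cite{AC18} treats more general weights. Convergence of the iterates for $\alpha=3$ was proved recently \cite{JR25,BFN25}.

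For problem \eqref{model}, Zhang and Zhang \cite{ZZ17} proposed an extrapolated PIHT method with a safeguard. The extrapolated point is discarded if it leaves $X$ or fails a gradient test. They assume that $X$ is bounded or $f$ is coercive, and they avoid the Kurdyka--{\L}ojasiewicz (KL) property. Their main theorem says that cluster points are local minimizers if $\sup_k\omega_k<1$, and that the whole sequence converges if $\omega_k\equiv\omega\in(0,1)$. Later results concern other algorithms. Wu, Bian and Xue \cite{WBX21} obtained convergence and an $o(k^{-2})$ error for a method whose safeguard becomes inactive once the support has settled. Wu, Wei and Bian \cite{WWB25} obtained finite length without the KL property by adding dry friction, but their limit is only an approximate local minimizer.

The safeguard of \cite{ZZ17} may act infinitely often and at irregular times, so the convex theory above does not apply to it. In this paper we keep that algorithm and prove the following.
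\begin{itemize}
\item For weights that grow in step with the momentum actually used, the iterates have finite length and converge to a local minimizer. One such rule gives exactly $\omega_k=k/(k+\alpha)$, $\alpha>3$, until the first reset. Its error is $o((1+R_k)/k^2)$ after $R_k$ resets (Theorem \ref{thm:main}).
\item A sequence $\omega_k\in[0,1]$ fixed in advance gives convergence on every problem with a bounded box if and only if
\[
1+\omega_k+\omega_k\omega_{k+1}+\omega_k\omega_{k+1}\omega_{k+2}+\cdots=O(\sqrt k).
\]
In that case the iterates again have finite length (Corollary \ref{cor:iff}).
\end{itemize}
Each statement contains the convergence theorem of \cite{ZZ17}.

Section \ref{sec:alg} recalls the algorithm and proves these results. Section \ref{sec:dis} compares them with earlier work, and Section \ref{sec:con} lists what remains open.

\section{Algorithm and its convergence}\label{sec:alg}

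\subsection{Preliminaries}

We use the following notation.
\begin{itemize}
\item $I(x):=\{i:x_i=0\}$, and $C_I:=\{x\in\bR^n:x_i=0\text{ for }i\in I\}$.
\item $P_C$ is the projection onto a closed convex set $C$, and $z_+:=\max\{z,0\}$.
\item A sequence $\{x^k\}$ has \emph{finite length} if $\sum_k\|x^{k+1}-x^k\|<\infty$.
\end{itemize}

\begin{lemma}[{\cite[Lemma 2.3]{BT09}}]\label{lem:BT}
Let $f$ be convex with $L$-Lipschitz gradient on a closed convex set $C$. Let $0<s\le1/L$, $y\in C$ and $y^+=P_C(y-s\nabla f(y))$. Then
\[
2s\,(f(y^+)-f(z))\le\|y-z\|^2-\|y^+-z\|^2,\qquad\forall z\in C.
\]
\end{lemma}

The next two lemmas take the place of the KL property. Averaging support functions over directions is the mean width argument for self-contracted curves \cite{MP91,DDDL15}. An induction on the dimension is used for such curves in \cite{ST17}. Our sequences need not be self-contracted, so we give full proofs.

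\begin{lemma}\label{lem:geo}
For $n\ge1$ and $A\ge1$ there is $c=c(n,A)>0$ with the following property. Let $p_1,\dots,p_N\in\bR^n$, and let $g_1,\dots,g_N$ be affine functions with unit gradients $v_i$, such that
\[
r_i:=g_i(p_i)>0,\qquad g_i(p_j)\le0\ \ (j>i),\qquad\|p_{i+1}-p_i\|\le A(r_i+r_{i+1}).
\]
Then $\max_{i,j}g_i(p_j)\ge c\sum_ir_i$.
\end{lemma}

\begin{proof}
For a nonempty interval $J$ of indices, put $r(J)=\sum_{i\in J}r_i$ and $G(J)=\max_{i,j\in J}g_i(p_j)$. The polygon through the points $p_i$, $i\in J$, has length at most $2Ar(J)$. Call $J$ \emph{$(d,\epsilon)$-flat} if all $v_i$, $i\in J$, are within distance $\epsilon$ of one $d$-dimensional linear subspace.

We find, by induction on $d$, constants $\epsilon_d,c_d\in(0,1]$ depending only on $d$ and $A$ such that $G(J)\ge c_dr(J)$ for every $(d,\epsilon_d)$-flat $J$. The case $d=n$ is the lemma. For $d=0$ take $\epsilon_0=1/2$ and $c_0=1$; then no interval is flat. For $d\ge1$ set
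\[
\theta=\frac{c_{d-1}}2,\quad\sigma=\frac{\theta}{4Ad},\quad\chi=\Big(\frac{\sigma\epsilon_{d-1}}8\Big)^d,\quad
\epsilon_d=\min\Big\{\frac{\epsilon_{d-1}}2,\frac{\chi\theta}{64A}\Big\},\quad c_d=\frac{\chi\theta}{16}.
\]
Let $J$ be $(d,\epsilon_d)$-flat, with subspace $V$. Cut $J$ from left to right into blocks $B_1,\dots,B_h$ and a remainder. Each block is the shortest interval that starts at the first unused index and is not $(d-1,\epsilon_{d-1})$-flat. The remainder is empty or $(d-1,\epsilon_{d-1})$-flat. If it carries at least half of $r(J)$, then $G(J)\ge\theta r(J)$ and we are done. So assume $\sum_\nu r(B_\nu)\ge r(J)/2$.

Let $i$ be the last index of $B_\nu$. The induction hypothesis, applied to $B_\nu\setminus\{i\}$ if this set is nonempty, gives
\[
G(B_\nu)\ge\max\{c_{d-1}(r(B_\nu)-r_i),\,r_i\}\ge\theta r(B_\nu).
\]
Choose $i_0\in B_\nu$ and $o_\nu\in\{p_j:j\in B_\nu\}$ with $g_{i_0}(o_\nu)\ge\theta r(B_\nu)$. Since $B_\nu$ is not $(d-1,\epsilon_{d-1})$-flat, we can choose $i_1,\dots,i_d\in B_\nu$ successively so that each $P_Vv_{i_l}$ is at distance at least $\epsilon_{d-1}/2$ from the span of $P_Vv_{i_1},\dots,P_Vv_{i_{l-1}}$. The parallelepiped
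\[
Z_\nu=\Big\{P_V\Big(v_{i_0}+\sum_{l=1}^d a_lv_{i_l}\Big):0\le a_l\le\sigma\Big\}
\]
has volume at least $(\sigma\epsilon_{d-1}/2)^d$ and lies in the ball of radius $2$ of $V$. Hence it fills at least the fraction $\chi$ of that ball.

Let $\phi_0=0$, and let $\phi_\nu$ be the maximum of $0$ and all $g_i$ with $i\in B_1\cup\dots\cup B_\nu$. Define
\begin{gather*}
\Psi_\nu(w,o)=\max_{j\in J}\{\langle w,p_j\rangle-2\phi_\nu(p_j)-2\epsilon_d\|p_j-o\|\},\\
\Delta_\nu(w)=\Psi_{\nu-1}(w,o_\nu)-\Psi_\nu(w,o_\nu)\ge0 .
\end{gather*}
Take $w\in Z_\nu$ with coefficients $a_l$, and put $g=g_{i_0}+\sum_la_lg_{i_l}$. Then $g\le2\phi_\nu$ and $\|\nabla g-w\|\le2\epsilon_d$, so $\Psi_\nu(w,o_\nu)\le\langle w,o_\nu\rangle-g(o_\nu)$. Also $\phi_{\nu-1}(o_\nu)=0$, so $\Psi_{\nu-1}(w,o_\nu)\ge\langle w,o_\nu\rangle$. Since $g_{i_l}(o_\nu)\ge-2Ar(B_\nu)$, we get
\[
\Delta_\nu(w)\ge g(o_\nu)\ge(\theta-2Ad\sigma)r(B_\nu)=\theta r(B_\nu)/2 .
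\]
Averaging over the ball gives a vector $w$ with $\sum_\nu\Delta_\nu(w)\ge\chi\theta r(J)/4$. On the other hand, $\Psi_\nu(w,\cdot)$ is $2\epsilon_d$-Lipschitz and $\phi_h(p_j)\le G(J)$ for $j\in J$. Telescoping therefore gives
\[
\sum_\nu\Delta_\nu(w)\le2G(J)+2\epsilon_d\|o_h-o_1\|+2\epsilon_d\sum_{\nu<h}\|o_{\nu+1}-o_\nu\|\le2G(J)+8A\epsilon_dr(J).
\]
As $8A\epsilon_d\le\chi\theta/8$, we conclude that $G(J)\ge c_dr(J)$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $F\ge0$ be continuous and convex on a closed convex set $C\subseteq\bR^n$, with $S:=\{z\in C:F(z)=0\}\ne\emptyset$. Let $p_j\in C$, $j\ge1$, satisfy $\sup_jF(p_j)<\infty$. Let $K_j\supseteq S$ be closed convex sets, $r_j=\dist(p_j,K_j)$ and $d_j\ge0$. Suppose that, for some integer $h\ge1$, some $q\in(0,1)$ and some $Q\ge1$,
\[
p_i\in K_j\ \ (i\ge j+h),\qquad d_{j+1}\le qd_j+Qr_j,\qquad\|p_{j+1}-p_j\|\le Q(d_j+r_j).
\]
Then $\sum_j(d_j+r_j)<\infty$.
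\end{lemma}

\begin{proof}
This is clear if all $r_j$ vanish. Otherwise we drop finitely many terms and assume $r_1>0$. Fix $\rho\in(q,1)$ and $N$. The constants $C_1,C_2,C_3$ below do not depend on $N$. For $j\le N$ put $\bar r_j=\max_{i\le N}\rho^{|i-j|}r_i>0$. Then $r_i\le\bar r_i\le\rho^{-|i-j|}\bar r_j$, and iterating the inequality for $d_j$ gives
\[
d_j+r_j\le C_1\bar r_j,\qquad C_1=1+d_1/r_1+Q/(\rho-q).
\]
Call $i$ a \emph{peak} if $r_i=\bar r_i$. An index $i$ attaining the maximum in $\bar r_j$ is a peak, because $\bar r_i\le\rho^{-|i-j|}\bar r_j=r_i$. Let $\mathcal P$ be a maximal set of peaks with mutual distances at least $h$. Every peak is within distance $h$ of $\mathcal P$, so
\[
\bar r_j\le\rho^{-2h}\max_{i\in\mathcal P}\rho^{|i-j|}r_i .
\]
If $i<i'$ are consecutive in $\mathcal P$ and $i\le j\le i'$, this maximum is attained at $i$ or $i'$, since both are peaks. With $C_2=2\rho^{-2h}/(1-\rho)$ we obtain
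\[
\sum_{j\le N}\bar r_j\le C_2\sum_{i\in\mathcal P}r_i,\qquad\|p_{i'}-p_i\|\le QC_1C_2(r_i+r_{i'}).
\]
For $i\in\mathcal P$ let $z_i=P_{K_i}(p_i)$ and $g_i(x)=\langle p_i-z_i,x-z_i\rangle/r_i$. Then $g_i(p_i)=r_i$ and $g_i\le0$ on $K_i$. In particular $g_i\le\dist(\cdot,S)$. Lemma \ref{lem:geo}, applied to the points indexed by $\mathcal P$, gives
\begin{equation}\label{eq:UN}
U_N:=\sum_{j\le N}(d_j+r_j)\le C_3\max_{j\le N}\dist(p_j,S).
\end{equation}

Fix $z\in S$. Suppose that $\|p_j-z\|\to\infty$ and $(p_j-z)/\|p_j-z\|\to v$ along a subsequence. By convexity and the bound on $F(p_j)$, we have $z+tv\in S$ for all $t\ge0$. Hence $\dist(p_j,S)=o(\|p_j-z\|)$ along that subsequence. By compactness of the unit sphere, there is therefore a constant $C_4$ with
\[
\dist(p_j,S)\le\frac{\|p_j-z\|}{2C_3Q}+C_4\qquad\text{for all }j.
\]
Since $\|p_j-z\|\le\|p_1-z\|+QU_N$ for $j\le N$, inequality \eqref{eq:UN} bounds $U_N$ independently of $N$.
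\end{proof}

\subsection{Model and algorithm}

Let $X=\{x\in\bR^n:l\le x\le u\}$ be nonempty, where the bounds may be infinite. With $\delta_X$ the indicator function of $X$, the objective is
\[
H(x):=\lambda\|x\|_0+f(x)+\delta_X(x).
\]

\noindent\textbf{Assumption A.} The function $f$ is convex, differentiable and bounded below on $X$, and $\nabla f$ is $L$-Lipschitz on $X$.

\medskip
The method of \cite{ZZ17}, with weights now allowed in $[0,1]$, is as follows.

\medskip\hrule\smallskip\noindent\textbf{Algorithm 1}\smallskip\hrule\smallskip
\noindent Take $\mu>0$, $s=1/(L+\mu)$ and $x^{-1}=x^0\in X$. For $k=0,1,\dots$:
\begin{enumerate}
\item Choose $\omega_k\in[0,1]$. Set $\tilde y^k_i=x^k_i+\omega_k(x^k_i-x^{k-1}_i)$ for $i\notin I(x^k)$, and $\tilde y^k_i=0$ for $i\in I(x^k)$.
\item If $\tilde y^k\notin X$ or $\langle\tilde y^k-x^k,\nabla f(\tilde y^k)\rangle>0$, \emph{reset}: $y^k=x^k$ and $\beta_k=0$. Otherwise \emph{accept}: $y^k=\tilde y^k$ and $\beta_k=\omega_k$.
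\item Compute $x^{k+1}\in\arg\min_{x\in X}\lambda\|x\|_0+\frac1{2s}\|x-y^k+s\nabla f(y^k)\|^2$.
\end{enumerate}
\hrule\medskip

Extrapolation acts on the support of $x^k$, as in the text and proofs of \cite{ZZ17}; the displayed algorithm there has the two index cases interchanged. Let $R_k$ be the number of resets among the iterations $0,\dots,k-1$, and define
\[
\tau_0=1,\quad\tau_{k+1}=1+\beta_k\tau_k,\qquad\qquad t_k=1+\sum_{j\ge k}\prod_{i=k}^j\omega_i\in[1,\infty].
\]
Thus $\tau_k$ measures the momentum accumulated in the past. The quantity $t_k$, which is taken from \cite{AC18}, measures how long momentum can persist in the future. We consider two conditions on the weights.

\medskip\noindent\textbf{Assumption B1.} There are $m\in(0,\frac12)$, $M\ge1$ and numbers $T_k\ge1$ such that, for all $k$,
\[
\omega_k\le\frac{T_k-1}{T_{k+1}},\qquad0\le T_{k+1}-T_k\le\min\Big\{m,\frac{M\tau_k}{T_k}\Big\}.
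\]

\noindent\textbf{Assumption B2.} There is $M\ge1$ such that $t_k\le T_k:=M\sqrt k$ for all $k\ge1$.

\medskip
Any weights with $\sup_k\omega_k<1$ satisfy both; for B1 take $T_k$ constant. Assumption B1 can be enforced during the run, with no extra evaluation of $f$ or $\nabla f$, by the rule
\begin{equation}\label{rule}
T_0=1,\qquad T_{k+1}=T_k+\min\Big\{m,\frac{M\tau_k}{T_k}\Big\},\qquad\omega_k=\frac{T_k-1}{T_{k+1}}.
\end{equation}
Under B1 we write $\alpha=1+1/m>3$. Induction and the inequality $T_k\ge1+\omega_kT_{k+1}$ show that B1 implies
\begin{equation}\label{eq:tT}
\tau_k\le T_k,\qquad t_k\le T_k .
\end{equation}

\begin{remark}\label{rem:B2}
If $\omega_k\le1-c/\sqrt k$ for large $k$, with any $c>0$, then B2 holds. Indeed, $\bar t_k=2\sqrt k/c$ satisfies $\bar t_k\ge1+\omega_k\bar t_{k+1}$ for large $k$. For non-decreasing weights the converse is true, since $t_k\ge1/(1-\omega_k)$. Assumption B2 also allows most weights to equal $1$: take $\omega_k=1/2$ at the perfect squares and $\omega_k=1$ elsewhere.
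\end{remark}

\subsection{Convergence analysis}

Assumption A is in force from now on. The first lemma follows the arguments of \cite{Lu14,ZZ17}. We include it because it needs no bound on the weights away from $1$.

\begin{lemma}\label{lem:supp}
For any weights $\omega_k\in[0,1]$, there are $k_0\ge2$ and an index set $I$ such that, with $C:=C_I\cap X$:
\begin{enumerate}
\item $I(x^k)=I$ for $k\ge k_0-1$;
\item for $k\ge k_0$ we have $y^k=x^k+\beta_k(x^k-x^{k-1})\in C$, $x^{k+1}=P_C(y^k-s\nabla f(y^k))$ and $f(x^{k+1})\le f(x^k)$;
\item every cluster point $x^*$ satisfies $I(x^*)=I$, minimizes $f$ on $C$, and is a local minimizer of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The safeguard and convexity give $y^k\in X$ and $f(y^k)\le f(x^k)$. Moreover $I(y^k)\supseteq I(x^k)$. Comparing $x^{k+1}$ with $y^k$ in step 3 and using the descent lemma, we get
\[
H(x^{k+1})+\frac\mu2\|x^{k+1}-y^k\|^2\le H(y^k)\le H(x^k).
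\]
Hence $x^{k+1}-y^k\to0$. Step 3 is separable. If $0\in[l_i,u_i]$, a nonzero $x_i^{k+1}$ is either an endpoint or the unconstrained minimizer of the quadratic term. In the second case, comparison with $0$ gives $|x^{k+1}_i|\ge\sqrt{2\lambda s}$. If $0\notin[l_i,u_i]$, then $|x_i^{k+1}|\ge\min\{|l_i|,|u_i|\}>0$. So the nonzero entries of $x^1,x^2,\dots$ are bounded away from zero. It follows that $I(x^{k+1})\supseteq I(y^k)\supseteq I(x^k)$ for large $k$, and $I(x^k)$ is eventually constant.

2. The formula for $y^k$ follows from item 1. Every $x\in C$ has $\|x\|_0\le\|x^{k+1}\|_0$, so $x^{k+1}$ minimizes the quadratic term over $C$. The values $f(x^k)$ are non-increasing because the values $H(x^k)$ are.

3. The lower bound on the nonzero entries gives $I(x^*)=I$. If $x^{k+1}\to x^*$ along a subsequence, then $y^k\to x^*$ along it, and Lemma \ref{lem:BT} gives $f(x^*)\le f(z)$ for all $z\in C$. Let $x\in X$ be close to $x^*$, so that $I(x)\subseteq I$ and $f(x)>f(x^*)-\lambda$. If $I(x)=I$, then $f(x)\ge f(x^*)$. Otherwise $\|x\|_0\ge\|x^*\|_0+1$. In both cases $H(x)\ge H(x^*)$.
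\end{proof}

Suppose that $f$ attains its minimum on $C$, and put
\[
F(x)=2s\big(f(x)-\min_Cf\big),\qquad F_k=F(x^k),\qquad D_k=\|x^k-x^{k-1}\|^2 .
\]
Let $k\ge k_0$. Lemma \ref{lem:supp}, and Lemma \ref{lem:BT} with $z=x^k$, give
\begin{equation}\label{eq:energy}
F_{k+1}\le F_k,\qquad F_{k+1}+D_{k+1}\le F_k+\beta_k^2D_k .
\end{equation}
For $z\in C$ let $h_k=\|x^k-z\|^2$. Then $\|y^k-z\|^2=h_k+\beta_k(h_k-h_{k-1})+\beta_k(1+\beta_k)D_k$. Lemma \ref{lem:BT} thus yields an inequality of the type used in \cite{AA01}:
\begin{equation}\label{eq:dist}
h_{k+1}-h_k\le\beta_k(h_k-h_{k-1})+2D_k-F_{k+1}+F(z).
\end{equation}
Fix $\epsilon\in(0,\frac1{18}]$, and set $\theta=\frac13-3\epsilon\ge\frac16$ and $W_k=(1+\epsilon)F_k+D_k$. By \eqref{eq:energy},
\begin{equation}\label{eq:W}
W_k-W_{k+1}\ge(1-\beta_k^2)D_k\ge0 .
\end{equation}

The next lemma is the main estimate. Because the safeguard makes $F_k$ monotone, the share of $D_k$ in $W_k$ is almost constant as long as $W_k$ is almost constant. If this share is large, energy is dissipated quickly. If it is small, the iterates are drawn towards a lower level set. For $j\le k$ write $\pi_{jk}=\pi_{kj}=\prod_{i=j}^{k-1}\beta_i$, with $\pi_{jj}=1$.

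\begin{lemma}\label{lem:epoch}
Let $k_0\le a\le b$, $e:=W_a>0$ and $W_b>(1-\epsilon^2)e$.
\begin{enumerate}
\item If $D_a>(\frac13-2\epsilon)e$, then $b-a+1\le2t_a$, and $W_{k+1}\le\big(1-\theta(1-\beta_k^2)\big)W_k$ for $a\le k\le b$.
\item If $D_a\le(\frac13-2\epsilon)e$, put $r=\dist(x^a,\{z\in C:F(z)\le\epsilon e\})$ and $\Sigma=\sum_{a<j\le k\le b}\pi_{jk}$. Then
\[
b-a\le\Sigma,\qquad\sqrt{e\Sigma}\le3r/\epsilon,\qquad\sum_{k=a+1}^b\sqrt{D_k}\le5r/\epsilon .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The sequence $W_k$ is the sum of the non-increasing sequences $F_k+D_k$ and $\epsilon F_k$. On $[a,b]$ each of them drops by at most $\epsilon^2e$. Hence
\begin{equation}\label{eq:frozen}
F_k\ge F_a-\epsilon e,\qquad|D_k-D_a|\le\epsilon e,\qquad a\le k\le b .
\end{equation}

1. Here $D_k\ge\theta e\ge\theta W_k$ on $[a,b]$, so \eqref{eq:W} gives the second claim. It also gives $\sum_{k=a}^{b-1}(1-\beta_k)\le\epsilon^2/\theta\le\frac12$. Therefore $\prod_{k=a}^{b-1}\omega_k\ge\pi_{ab}\ge\frac12$, and the first $b-a+1$ terms of $t_a$ are at least $\frac12$.

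2. We may assume $b>a$. The diagonal terms give $\Sigma\ge b-a$. Put $\sigma_j=\sum_{k=j}^b\pi_{jk}$. Since $\pi_{a+1,j}\pi_{a+1,k}\le\pi_{jk}$ for $a<j\le k$, we have
\begin{equation}\label{eq:sigma}
\sigma_{a+1}^2\le2\Sigma .
\end{equation}
Let $z$ be the point of $\{z\in C:F(z)\le\epsilon e\}$ nearest to $x^a$. We have $F_a\ge(\frac23+2\epsilon)e/(1+\epsilon)\ge(\frac23+\epsilon)e$. So \eqref{eq:dist} and \eqref{eq:frozen} give
\[
h_{k+1}-h_k\le\beta_k(h_k-h_{k-1})-\epsilon e,\qquad a\le k<b .
\]
Moreover $h_a=r^2$ and $h_a-h_{a-1}\le2r\sqrt{D_a}\le r\sqrt{2e}$. By induction,
\[
h_k-h_{k-1}\le r\sqrt{2e}\,\pi_{a+1,k}-\epsilon e\sum_{j=a+1}^k\pi_{jk},\qquad a<k\le b .
\]
Sum over $k$, and use $h_b\ge0$ and \eqref{eq:sigma}. For $Y=\sqrt{e\Sigma}$ this gives $\epsilon Y^2\le r^2+2rY$, hence $Y\le3r/\epsilon$.

It remains to bound the length. Put $w_{a+1}=D_{a+1}$, and $w_j=F_{j-1}-F_j$ for $a+1<j\le b$. By \eqref{eq:energy},
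\[
w_j\ge0,\qquad\sum_jw_j\le e,\qquad D_k\le\sum_{j=a+1}^k\pi_{jk}^2w_j .
\]
Let $S_k=\sum_{i=a+1}^b\pi_{ik}\ge1$, so that $\sum_{k=a+1}^bS_k\le2\Sigma$. For $i,k\ge j$ we have $\pi_{ik}\ge\pi_{jk}\pi_{ji}$, and thus $S_k\ge\pi_{jk}\sigma_j$. Consequently
\[
\sum_{k=a+1}^b\frac{D_k}{S_k}\le\sum_{j=a+1}^bw_j\sum_{k=j}^b\frac{\pi_{jk}}{\sigma_j}\le e .
\]
The Cauchy--Schwarz inequality now gives $\sum_{k=a+1}^b\sqrt{D_k}\le\sqrt{2e\Sigma}\le5r/\epsilon$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\{x^k\}$ be generated by Algorithm 1 under Assumption A and either B1 or B2, and let $C$ be as in Lemma \ref{lem:supp}. Suppose that $f$ attains its minimum on $C$, as it does when $X$ is bounded or $f$ is coercive. Then:
\begin{enumerate}
\item $\sum_k\|x^{k+1}-x^k\|<\infty$;
\item $x^k$ converges to a local minimizer $x^*$ of $H$;
\item $H(x^k)-H(x^*)=o(T_k^{-2})$ and $\|x^k-x^{k-1}\|=o(T_k^{-1})$;
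\item rule \eqref{rule} gives $\omega_k=k/(k+\alpha)$ until the first reset, and on every run it gives
\[
H(x^k)-H(x^*)=o\Big(\frac{1+R_k}{k^2}\Big).
\]
\end{enumerate}
If $f$ does not attain its minimum on $C$, then $\|x^k\|\to\infty$.
\end{theorem}

\begin{proof}
The last assertion follows from item 3 of Lemma \ref{lem:supp}. If $W_k=0$ for some $k\ge k_0$, the sequence is constant from then on, and items 1--3 hold. So in proving them we assume $W_k>0$ for all $k\ge k_0$.

1. Under B1, choose $\epsilon$ so small that $\theta\alpha>1$, which is possible because $\alpha>3$, and fix $\gamma\in(1,\theta\alpha)$. Under B2 take $\epsilon=\frac1{18}$. Under either assumption, $t_k\le T_k$ and $\vartheta_k:=1-T_k/T_{k+1}\to0$.

Take $k_1\ge k_0$ sufficiently large. Let $k_{j+1}$ be the first $k>k_j$ with $W_k\le(1-\epsilon^2)W_{k_j}$. This index exists, since both cases of Lemma \ref{lem:epoch} bound $b-a$. Put
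\[
p_j=x^{k_j},\quad e_j=W_{k_j},\quad d_j=T_{k_j}\sqrt{e_j},\quad K_j=\{z\in C:F(z)\le\epsilon e_j\},\quad r_j=\dist(p_j,K_j).
\]
We claim that, for some $q\in(0,1)$ and all $j$,
\begin{gather}
d_{j+1}\le qd_j+9Mr_j/\epsilon,\qquad T_{k_{j+1}}\sqrt{e_j}\le2d_j+9Mr_j/\epsilon,\label{eq:rec}\\
\sum_{k=k_j+1}^{k_{j+1}}\|x^k-x^{k-1}\|\le2d_j+5r_j/\epsilon.\label{eq:len}
\end{gather}
Apply Lemma \ref{lem:epoch} with $a=k_j$ and $b=k_{j+1}-1$. Since $D_k\le e_j$ for $k\ge a$, and $1\le t_a\le T_a$, inequality \eqref{eq:len} holds in both cases of that lemma. We now prove \eqref{eq:rec}.

\textbf{Case 1:} $D_a>(\frac13-2\epsilon)e_j$. Then $b+1-a\le2T_a$.

Under B2, it follows that $T_{b+1}/T_a\le(1+2M/\sqrt a)^{1/2}\le(1-\epsilon^2)^{-1/4}\le2$, because $k_1$ is large. Hence $d_{j+1}\le(1-\epsilon^2)^{1/4}d_j$.

Under B1, it follows that $T_{b+1}\le(1+2m)T_a\le2T_a$. Since $\vartheta_k\le m/T_{k+1}$, we also have
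\[
0\le\beta_k\le1-\vartheta_k-1/T_{k+1}\le1-\alpha\vartheta_k .
\]
As $k_1$ is large, $\vartheta_k$ is small. So, for $a\le k\le b$,
\[
\frac{W_{k+1}}{W_k}\le1-2\theta\alpha\vartheta_k+\theta\alpha^2\vartheta_k^2\le1-2\gamma\vartheta_k\le(1-\vartheta_k)^{2\gamma}=\Big(\frac{T_k}{T_{k+1}}\Big)^{2\gamma}.
\]
Thus $T_{b+1}^2e_{j+1}^{1/\gamma}\le T_a^2e_j^{1/\gamma}$, and $d_{j+1}^2\le(1-\epsilon^2)^{1-1/\gamma}d_j^2$.

\textbf{Case 2:} $D_a\le(\frac13-2\epsilon)e_j$. We first show that
\begin{equation}\label{eq:growth}
T_{b+1}\le T_{a+1}+3M\sqrt\Sigma .
\end{equation}
Under B2 this follows from $b-a\le\Sigma$. Under B1 we have $T_{k+1}^2-T_k^2\le3M\tau_k$, and $\tau_k=\pi_{a+1,k}\tau_{a+1}+\sum_{i=a+2}^k\pi_{ik}$ for $k>a$. Summing over $a<k\le b$, and using \eqref{eq:tT} and \eqref{eq:sigma}, we get
\[
T_{b+1}^2\le T_{a+1}^2+3M\big(T_{a+1}\sqrt{2\Sigma}+\Sigma\big),
\]
which implies \eqref{eq:growth}. Since $k_1$ is large, $T_{a+1}\le(1-\epsilon^2)^{-1/4}T_a$. Then \eqref{eq:growth} and Lemma \ref{lem:epoch} give
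\[
T_{b+1}\sqrt{e_j}\le(1-\epsilon^2)^{-1/4}d_j+9Mr_j/\epsilon .
\]
Together with $e_{j+1}\le(1-\epsilon^2)e_j$, this proves \eqref{eq:rec}.

Choose $h$ with $(1-\epsilon^2)^h\le\epsilon$. For $i\ge j+h$ we have $F(p_i)\le e_i\le\epsilon e_j$, that is, $p_i\in K_j$. By \eqref{eq:rec} and \eqref{eq:len}, Lemma \ref{lem:sum} applies with $Q=9M/\epsilon$. Hence $\sum_j(d_j+r_j)<\infty$, and \eqref{eq:len} gives finite length.

2. A sequence of finite length converges. Its limit is a local minimizer by Lemma \ref{lem:supp}.

3. For $k_j\le k<k_{j+1}$, inequality \eqref{eq:rec} gives $T_k\sqrt{W_k}\le2d_j+9Mr_j/\epsilon$, which tends to $0$. Moreover $2s(H(x^k)-H(x^*))=F_k\le W_k$ and $D_k\le W_k$.

4. Consider an accepted iteration $k$ of rule \eqref{rule}. If $\tau_k\ge T_k/2$, then
\[
2T_{k+1}\tau_{k+1}\ge2T_{k+1}+T_k^2-T_k\ge T_{k+1}+T_k^2\ge T_{k+1}^2,
\]
so $\tau_{k+1}\ge T_{k+1}/2$. In particular, until the first reset we have $T_k=1+mk$ and $\omega_k=k/(k+\alpha)$. If instead $\tau_k<T_k/2$, then $1-\omega_k\le3/(2T_k)$ gives $\tau_{k+1}\ge\tau_k+\frac14$.

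Let $\nu_0=1$. Let $\nu_{i+1}=\nu_i+1$ if iteration $i$ is accepted, and $\nu_{i+1}=1$ otherwise. By induction, $\tau_i\ge\min\{\nu_i/4,T_i/2\}$. Hence $T_{i+1}-T_i\ge\min\{m,\nu_i/(4T_k)\}$ for $i<k$. The list $\nu_0,\dots,\nu_{k-1}$ consists of at most $1+R_k$ strings $1,2,3,\dots$, so at least half of its terms exceed $k/(2(1+R_k))$. Therefore
\[
T_k\ge\frac k2\min\Big\{m,\frac k{8(1+R_k)T_k}\Big\},\qquad\text{and so}\qquad T_k^2\ge\frac{m^2k^2}{4(1+R_k)} .
\]
Item 3 completes the proof.
\end{proof}

\subsection{Sharpness of the conditions}

We show that convergence can fail in each of the following situations.
\begin{itemize}
\item[(N1)] The weights $\omega_k\in[0,1]$ are fixed in advance and violate B2.
\item[(N2)] The weights follow rule \eqref{rule} with $M$ replaced by a given positive sequence $M_k\to\infty$.
\end{itemize}
In both, $\omega_k$ is determined by $\beta_0,\dots,\beta_{k-1}$. We first choose the numbers $\beta_k\in\{0,\omega_k\}$ ourselves. We then build a problem on which the safeguard makes the same choices.

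Both situations have the following property. Given $\beta_0,\dots,\beta_{k'}$ and $A>0$, there are arbitrarily large $N$ such that, if $\beta_k=0$ for $k'<k<N$ and $\beta_k=\omega_k$ for $k\ge N$, then
\begin{equation}\label{eq:window}
\prod_{k=N}^{N+h-1}\omega_k\ge\frac12,\qquad h=\lceil A\sqrt N\rceil .
\end{equation}
Indeed, suppose in (N1) that \eqref{eq:window} fails for all large $N$. Cut the indices from a large $N$ onwards into consecutive windows of this form. Window number $i\ge0$ starts no later than $2^iN$, so
\[
t_N\le\sum_{i\ge0}2^{-i}(A+1)\sqrt{2^iN}\le4(A+1)\sqrt N .
\]
With $t_k=1+\omega_kt_{k+1}$ for the remaining indices, this gives B2, a contradiction. In (N2), the bound $\tau_k\ge1$ gives $T_k\to\infty$ and $T_{k+1}^2-T_k^2\ge2\min\{mT_k,M_k\}\to\infty$. Thus $T_N/\sqrt N\to\infty$, and \eqref{eq:window} follows from $1-\omega_k\le2/T_N$ for $k\ge N$.

Fix $L,\mu>0$, and put $c=sL/2\in(0,\frac12)$ and $\varepsilon_k=c^2(1-c)^k$.

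\begin{lemma}\label{lem:osc}
Under (N1) or (N2), there are a set $\mathcal A\subset\{1,2,\dots\}$ and a convex function $\phi:\bR\to\bR$ with $2c$-Lipschitz derivative for which the following holds. Put $\beta_k=\omega_k$ for $k\in\mathcal A$ and $\beta_k=0$ otherwise, and let
\[
\xi_{-1}=\xi_0=2,\qquad\hat\xi_k=\xi_k+\beta_k(\xi_k-\xi_{k-1}),\qquad\xi_{k+1}=\hat\xi_k-\phi'(\hat\xi_k).
\]
Then:
\begin{enumerate}
\item for every $k\ge1$, some integer in $[k,2k]$ is not in $\mathcal A$;
\item $\xi_k,\hat\xi_k\in[-2,2]$, and both $1$ and $-1$ are cluster points of $\{\xi_k\}$;
\item $\phi'(\hat\xi_k)(\hat\xi_k-\xi_k)\le\beta_k\varepsilon_k^2$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We build the sequence in stages and define $\phi$ afterwards. Stage $j$ begins at an index $n_j$ with $\hat\xi_{n_j}=(-1)^j(1+r_j)$ and $0<r_j\le1$. Initially $n_0=0$ and $r_0=1$. We describe an even stage; odd stages are mirror images.

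Write $r=r_j$ and $A=1+24/r$. Choose a large $N\ge n_j+2$ satisfying \eqref{eq:window} with $k'=n_j$, such that $h\le N$ and $g=g_j:=r/(2N)\le cr/4$. Further lower bounds on $N$ are imposed below. During this stage, use
\[
\Gamma(\xi)=\min\{g,c(\xi-1)_+\}
\]
in place of $\phi'(\xi)$. Note that $\Gamma=g$ on $[1+r/4,\infty)$. Take $\beta_k=0$ for $n_j<k<N$, and $\beta_k=\omega_k$ from $k=N$ on. Put $v_k=\xi_{k-1}-\xi_k$. Then $\xi_N\ge1+r/2$ and $v_N=g$, and $v_{k+1}=\omega_kv_k+\Gamma(\hat\xi_k)$ for $k\ge N$. Hence
\[
0\le v_{N+i}\le(i+1)g,\qquad\hat\xi_{N+i}\ge1+r/2-(i+1)^2g .
\]
Let $p=\lfloor\sqrt{N/2}\rfloor$. For $0\le i<p$ we get $\Gamma(\hat\xi_{N+i})=g$. By \eqref{eq:window}, it follows that $v_{N+i}\ge(p+1)g/2\ge r/(6\sqrt N)$ for $p\le i<h$. If the recursion were continued to the index $N+h-1$, it would give
\[
\hat\xi_{N+h-1}\le2-(h-p)r/(6\sqrt N)\le-2 .
\]
So there is a first index $n_{j+1}\in(N,N+h-1]$ with $\hat\xi_{n_{j+1}}<-1$, and the next stage begins there. We put the integers of $[N,n_{j+1}]$ into $\mathcal A$. Both $v_{n_{j+1}}$ and $r_{j+1}:=-1-\hat\xi_{n_{j+1}}$ are at most $\Delta_j:=(h+1)g$.

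Let $\rho_j$ be the least positive value of $\hat\xi_k-1$ for $n_j\le k<n_{j+1}$, and define
\[
\Gamma_j(z)=\min\{g_j,\ cz_+,\ 2c(z-\rho_j/2)_+\}.
\]
For these $k$ we have $\Gamma_j(\hat\xi_k-1)=\Gamma(\hat\xi_k)$. Both $g_j$ and $\Delta_j$ tend to $0$ as $N\to\infty$. So, when choosing $N$, we may also require
\[
\Delta_j\le2^{-j},\qquad g_j\le\varepsilon_{n_j}^2,\qquad\Delta_j\le\rho_i/2\ \text{ and }\ g_j\le\Gamma_i(\rho_i)\quad\text{for all }i<j .
\]
Now define $\phi$ by $\phi(0)=0$ and
\[
\phi'(\xi)=\sup_{j\text{ even}}\Gamma_j(\xi-1)-\sup_{j\text{ odd}}\Gamma_j(-\xi-1).
\]
This derivative is non-decreasing, $2c$-Lipschitz, and zero on $[-1,1]$.

We check that $\phi'$ reproduces the stages. Let $j$ be even and $n_j\le k<n_{j+1}$. Either $\hat\xi_k\in[-1,1]$, or $z=\hat\xi_k-1\in[\rho_j,r_j]$. In the second case, $\Gamma_i(z)=0$ for even $i<j$, because $r_j\le\Delta_{j-1}\le\rho_i/2$. For $i>j$ we have $\Gamma_i(z)\le g_i\le\Gamma_j(\rho_j)\le\Gamma_j(z)$. So $\phi'(\hat\xi_k)=\Gamma(\hat\xi_k)$ in both cases.

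Item 1 holds because $n_{j+1}+1\le2N$ and $n_{j+1}+1\notin\mathcal A$. Item 2 holds because the motion is monotone within each stage, and $\xi_{n_j+1}=(-1)^j(1+r_j-g_j)$ with $r_j,g_j\to0$. In item 3, the left side is nonpositive unless $k=n_j$ with $j\ge1$. At such an index it is at most $g_j\beta_k\Delta_{j-1}\le\beta_k\varepsilon_k^2$.
\end{proof}

\begin{theorem}\label{thm:div}
Assume (N1) or (N2), and let $\lambda,L,\mu>0$. There are a convex function $f:\bR^3\to\bR$ with $L$-Lipschitz gradient, a box $X=[-B,B]^3$ and a point $x^0\in X$ such that the sequence generated by Algorithm 1 is uniquely determined and does not converge.
\end{theorem}

\begin{proof}
Take $\mathcal A,\beta_k,\phi,\xi_k$ and the corresponding weights $\omega_k$ from Lemma \ref{lem:osc}. We add two coordinates. The second coordinate makes the gradient test succeed for $k\in\mathcal A$. The third makes the trial point infeasible for $k\notin\mathcal A$.

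\emph{The second coordinate.} Let $\eta_{-1}=\eta_0=0$, $\hat\eta_k=\eta_k+\beta_k(\eta_k-\eta_{k-1})$ and $\eta_{k+1}=\hat\eta_k-\varepsilon_k$. By item 1 of the lemma, the total decrease of $\eta_k$ is
\[
\sum_k\varepsilon_k(1+\beta_{k+1}+\beta_{k+1}\beta_{k+2}+\cdots)\le\sum_k(k+2)\varepsilon_k\le2 .
\]
So $\eta_k$ and $\hat\eta_k$ decrease to a limit $\eta_\infty\ge-2$, and $\hat\eta_k-\hat\eta_{k+1}\ge\varepsilon_k$. For $k\ge1$ we have $\eta_{k-1}-\eta_k\ge\varepsilon_{k-1}\ge\varepsilon_k$, so
\begin{equation}\label{eq:mask}
\varepsilon_k(\hat\eta_k-\eta_k)\le-\beta_k\varepsilon_k^2 .
\end{equation}
Define $\varphi$ through its derivative. Let $\varphi'(\hat\eta_k)=\varepsilon_k$, let $\varphi'$ be affine between these points, zero on $(-\infty,\eta_\infty]$, and of slope $c$ on $[0,\infty)$. Since $\varepsilon_k-\varepsilon_{k+1}=c\varepsilon_k$, all slopes of $\varphi'$ on $(\eta_\infty,\infty)$ lie in $(0,c]$.

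\emph{The third coordinate.} Take smooth functions $\psi_k$ with pairwise disjoint compact supports in $(\eta_\infty,\infty)$, such that $\psi_k(\hat\eta_k)=1$ and $\psi_k'(\hat\eta_k)=0$. Choose $\bar b_k\in(0,1]$ with
\[
\bar b_k(|\psi_k|+|\psi_k'|+|\psi_k''|)\le\min\{2^{-k},\varphi''\}\quad\text{almost everywhere}.
\]
Next choose a non-increasing sequence $\zeta_k\in(0,\bar b_k/2]$, with $\zeta_{-1}=\zeta_0$, such that for $k\ge1$
\begin{equation}\label{eq:zeta}
\zeta_k=\zeta_{k-1}\ \text{ if }k\in\mathcal A,\qquad\zeta_k+\omega_k(\zeta_k-\zeta_{k-1})<0\ \text{ if }k\notin\mathcal A\text{ and }\omega_k>0 .
\end{equation}
This is possible because each string of consecutive integers in $\mathcal A$ is finite. At each $k\notin\mathcal A$, the new value has to meet only finitely many positive upper bounds. Put
\[
b_k=\frac{\zeta_{k+1}-(1-c)\zeta_k}{\cos\zeta_k},\qquad\psi=\sum_kb_k\psi_k .
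\]
Then $|b_k|\le2\zeta_k\le\bar b_k$. Hence $\psi$ is of class $C^2$, and $|\psi|+|\psi'|+|\psi''|\le\varphi''\le c$ almost everywhere.

\emph{The objective.} Let
\[
\Phi(\xi,\eta,\zeta)=\phi(\xi)+\varphi(\eta)+\frac c2\zeta^2-\psi(\eta)\sin\zeta .
\]
Its gradient is Lipschitz, and almost everywhere its Hessian in $(\eta,\zeta)$ is
\[
\begin{pmatrix}\varphi''-\psi''\sin\zeta&-\psi'\cos\zeta\\-\psi'\cos\zeta&c+\psi\sin\zeta\end{pmatrix}.
\]
By Gershgorin's theorem the eigenvalues lie in $[0,2c]$. So $\Phi$ is convex and $\nabla\Phi$ is $2c$-Lipschitz. By construction,
\begin{equation}\label{eq:grad}
\nabla\Phi(\hat\xi_k,\hat\eta_k,\zeta_k)=\big(\phi'(\hat\xi_k),\ \varepsilon_k,\ \zeta_k-\zeta_{k+1}\big).
\end{equation}
Take $B>4+\sqrt{2\lambda s}$ and the isometry $\iota(\xi,\eta,\zeta)=(B-2+\xi,\,B+\eta,\,B-\zeta)$. Put $f=s^{-1}\Phi\circ\iota^{-1}$ and $x^0=\iota(\xi_0,\eta_0,\zeta_0)$. Then $f$ is convex, and its gradient is $L$-Lipschitz because $2c=sL$. The points $\iota(\xi_k,\eta_k,\zeta_k)$ and $\iota(\hat\xi_k,\hat\eta_k,\zeta_k)$ all lie in $[B-4,B]^3\subset X$.

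\emph{The run of the algorithm.} We show by induction that
\[
x^k=\iota(\xi_k,\eta_k,\zeta_k),\qquad y^k=\iota(\hat\xi_k,\hat\eta_k,\zeta_k).
\]
If $k=0$ or $\omega_k=0$, then $y^k=x^k$, as required. Otherwise, for $k\in\mathcal A$ the trial point is $\iota(\hat\xi_k,\hat\eta_k,\zeta_k)\in X$. By \eqref{eq:mask}, \eqref{eq:grad} and item 3 of the lemma,
\[
s\langle\tilde y^k-x^k,\nabla f(\tilde y^k)\rangle=\phi'(\hat\xi_k)(\hat\xi_k-\xi_k)+\varepsilon_k(\hat\eta_k-\eta_k)\le0,
\]
so it is accepted. For $k\notin\mathcal A$, the third entry of the trial point exceeds $B$ by \eqref{eq:zeta}, so the algorithm resets. Under (N2), where $\omega_0=0$, the algorithm therefore produces the same weights as the lemma.

By \eqref{eq:grad}, $y^k-s\nabla f(y^k)=\iota(\xi_{k+1},\eta_{k+1},\zeta_{k+1})$. This point lies in $X$ and all its entries exceed $\sqrt{2\lambda s}$, so it is the unique solution of step 3. The induction is complete. Since $\{\xi_k\}$ does not converge, neither does $\{x^k\}$.
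\end{proof}

\begin{corollary}\label{cor:iff}
Fix $\lambda,L,\mu>0$ and a sequence $\omega_k\in[0,1]$. The following are equivalent:
\begin{enumerate}
\item $\sup_{k\ge1}t_k/\sqrt k<\infty$;
\item on every problem with a bounded box satisfying Assumption A, every sequence generated by Algorithm 1 has finite length and converges to a local minimizer;
\item on every such problem in $\bR^3$, every sequence generated by Algorithm 1 converges.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} gives $1\Rightarrow2$, the implication $2\Rightarrow3$ is immediate, and Theorem \ref{thm:div} gives $3\Rightarrow1$.
\end{proof}

\section{Discussions}\label{sec:dis}

Table \ref{tab} compares the results above with the closest ones for extrapolated hard thresholding with convex $f$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Method&Weights&Iterates&Objective error\\\hline
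Algorithm 1 in \cite{ZZ17}&constant, below $1$&converge&--\\
FIHT \cite{WBX21}&a particular sequence&converge&$o(k^{-2})$\\
Dry friction \cite{WWB25}&constant&finite length, approximate limit&--\\
Algorithm 1, rule \eqref{rule}&adaptive&finite length&$o((1+R_k)k^{-2})$\\
Algorithm 1, B2&any with $t_k=O(\sqrt k)$&finite length&$o(k^{-1})$\\\hline
\end{tabular}
\caption{Convergence results. The limit is a local minimizer except in the third row.}\label{tab}
\end{table}

We add some comments.
\begin{itemize}
\item Without the term $M\tau_k/T_k$, Assumption B1 is close to the condition $t_{k+1}^2-t_k^2\le m't_{k+1}$, $m'<1$, of Attouch and Cabot \cite{AC18}. Their condition concerns the weights actually used, and a reset generally destroys it. The extra term makes the condition stable under resets. By case (N2) of Theorem \ref{thm:div}, its constant cannot be replaced by any sequence tending to infinity.

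\item By Remark \ref{rem:B2} and Corollary \ref{cor:iff}, the fixed weights $k/(k+\alpha)$ can give a divergent run for every $\alpha>0$. Thresholding is inactive in our example, and on convex problems without the safeguard these weights give convergence for $\alpha>3$ \cite{CD15,AP16}. So for these $\alpha$ the safeguard itself causes the failure.

\item The gradient test resembles the adaptive restart of O'Donoghue and Cand\`es \cite{OC15}. Their scheme also restarts the sequence of weights, so Theorem \ref{thm:div} says nothing about it. Under rule \eqref{rule}, a reset only slows the growth of $T_k$.

\item When there are finitely many resets, rule \eqref{rule} matches the $o(k^{-2})$ error of \cite{WBX21} and adds finite length. When resets are frequent, our error bound is weaker than theirs, although it is never worse than $o(k^{-1})$.

\item Without momentum, finite length of convex proximal gradient sequences follows from self-contractedness \cite{BD20}. With momentum, \cite{WWB25} needs positive dry friction for finite length, and obtains only subsequential convergence without it.

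\item The restriction $\alpha>3$ agrees with what is known for Nesterov's differential equation. Its trajectories can have infinite length for $\alpha=3$ \cite{Ryu26}, and can oscillate between the ends of a segment of minimizers for $\alpha<3$ \cite{Mor26}. Our example also oscillates along a segment and is also built in stages, but its motion is driven by resets.
\end{itemize}

\section{Conclusions and perspectives}\label{sec:con}

We extended the convergence theorem of \cite{ZZ17} from a constant weight to adaptive weights of Nesterov size, and strengthened its conclusion to finite length with an error bound. We also determined exactly which fixed sequences of weights guarantee convergence.

Two questions remain open. The first is the borderline case $m=\frac12$ of Assumption B1. The second concerns $X=\bR^n$. Theorem \ref{thm:main} covers that case, but our example uses the feasibility test, so we do not know whether Assumption B2 is still necessary there.

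\begin{thebibliography}{99}\small

\bibitem{AA01} F.~Alvarez and H.~Attouch, \emph{An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping}, Set-Valued Anal., 9 (2001), pp.~3--11.

\bibitem{AC18} H.~Attouch and A.~Cabot, \emph{Convergence rates of inertial forward-backward algorithms}, SIAM J. Optim., 28 (2018), pp.~849--874.

\bibitem{AP16} H.~Attouch and J.~Peypouquet, \emph{The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$}, SIAM J. Optim., 26 (2016), pp.~1824--1834.

\bibitem{BT09} A.~Beck and M.~Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009), pp.~183--202.

\bibitem{BD08} T.~Blumensath and M.~E. Davies, \emph{Iterative thresholding for sparse approximations}, J. Fourier Anal. Appl., 14 (2008), pp.~629--654.

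\bibitem{BD20} A.~B\"ohm and A.~Daniilidis, \emph{Ubiquitous algorithms in convex optimization generate self-contracted sequences}, arXiv:2003.04201 (2020).

\bibitem{BFN25} R.~I. Bo\c t, J.~Fadili, and D.-K. Nguyen, \emph{The iterates of Nesterov's accelerated algorithm converge in the critical regimes}, preprint (2025).

\bibitem{CD15} A.~Chambolle and C.~Dossal, \emph{On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm''}, J. Optim. Theory Appl., 166 (2015), pp.~968--982.

\bibitem{DDDL15} A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant, \emph{Rectifiability of self-contracted curves in the Euclidean space and applications}, J. Geom. Anal., 25 (2015), pp.~1211--1239.

\bibitem{JR25} U.~Jang and E.~K. Ryu, \emph{Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof}, arXiv:2510.23513 (2025).

\bibitem{Lu14} Z.~Lu, \emph{Iterative hard thresholding methods for $l_0$ regularized convex cone programming}, Math. Program., 147 (2014), pp.~125--154.

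\bibitem{MP91} P.~Manselli and C.~Pucci, \emph{Maximum length of steepest descent curves for quasi-convex functions}, Geom. Dedicata, 38 (1991), pp.~211--227.

\bibitem{Mor26} P.~Morteza, \emph{Nonconvergent Nesterov trajectories for smooth convex objectives}, arXiv:2612.36924 (2026).

\bibitem{OC15} B.~O'Donoghue and E.~Cand\`es, \emph{Adaptive restart for accelerated gradient schemes}, Found. Comput. Math., 15 (2015), pp.~715--732.

\bibitem{Ryu26} E.~K. Ryu, \emph{Nesterov flow may travel infinitely long to converge to a minimizer}, arXiv:2604.06651 (2026).

\bibitem{ST17} E.~Stepanov and Y.~Teplitskaya, \emph{Self-contracted curves have finite length}, arXiv:1707.04922 (2017).

\bibitem{WBX21} F.~Wu, W.~Bian, and X.~Xue, \emph{Smoothing fast iterative hard thresholding algorithm for $\ell_0$ regularized nonsmooth convex regression problem}, arXiv:2104.13107 (2021).

\bibitem{WWB25} F.~Wu, J.~Wei, and W.~Bian, \emph{Extrapolated hard thresholding algorithms with finite length for composite $\ell_0$ penalized problems}, arXiv:2501.08719 (2025).

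\bibitem{ZZ17} Xue Zhang and Xiaoqun Zhang, \emph{An accelerated proximal iterative hard thresholding method for $\ell_0$ minimization}, arXiv:1709.01668 (2017).

\end{thebibliography}
\end{document}
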